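# Exact Fault Isolation in Multidimensional (nD) Systems: Finite-Power Faults in Every Dimension and Bounded Faults in up to Three Space Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a fault in a spatially invariant linear system on $\mathbb Z^d$, in particular a $(d+1)$-dimensional Fornasini–Marchesini model, can be isolated from other faults with no genericity assumption on the fault signals. Restricting the plant to plane waves with polynomial amplitudes of degree at most $j$ gives a family of 1D systems. Let $\Sigma_j$ be the set of spatial frequencies at which the classical geometric test fails for this family. In every dimension, faults whose energy in a ball of radius $R$ is $O(R^\gamma)$ are isolable if and only if $\gamma<\min_j(2j+\operatorname{codim}\Sigma_j)$. For $d\le2$, bounded faults are isolable if and only if $\Sigma_0$ is empty. For $d=3$, they are isolable if and only if, in addition, $\Sigma_1$ contains no surface of nonzero Gaussian curvature. For $d\ge4$, we show that these sets do not determine the answer for bounded faults. When one of our criteria holds, finite impulse response filters with a known delay estimate the fault at its onset to any accuracy, given bounds on the state and the faults. The error depends on measurement noise in a Hölder manner. This covers plants for which every exactly decoupled filter misses a bounded fault.

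**Index Terms.** nD systems, Fornasini–Marchesini model, infinite dimensional systems, fault detection and isolation, geometric approach, spectral synthesis, Nullstellensatz.

## I. Introduction

Fault detection and isolation (FDI) asks for a residual that reveals one fault while other faults act on the plant. For processes governed by partial differential equations, explicit finite difference schemes lead to multidimensional (nD) models, such as the Fornasini–Marchesini model II (FMII). A fault is then a function of space and time, and whether it can be hidden depends on its spatial profile.

For 1D systems the question is settled by the geometric approach [3], [4]. Invariant subspaces of 2D systems were studied in [5], [6] and applied to FDI of 3D systems in [7]. Polynomial matrix methods give parity checks [8] and exact conditions for deadbeat fault reconstruction [9].

Baniamerian, Meskin and Khorasani [1], [2] represent the FMII model as an infinite dimensional (Inf-D) system on the Banach space of bounded sequences. They require a nonzero residual whenever the fault is nonzero, and they obtain a subspace test that terminates in finitely many steps. They also observe that their condition, like the earlier ones, is only generic: it can hold while a spatially constant fault leaves no trace in the output [1, Remark 9]. A direct Inf-D treatment, they note, need not give finite algorithms or finite dimensional filters [1, Remark 7]. This leaves the question of when *every* bounded fault can be isolated, by any method, and whether the answer is the same in all dimensions.

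For square summable signals one can work frequency by frequency [10]. For bounded signals this reduction meets the problem of spectral synthesis. Schwartz [11] showed that synthesis fails for the sphere in $\mathbb R^3$, and Herz [12] showed that it holds for the circle. Domar [13] and Müller [14] explained the role of curvature for smooth hypersurfaces. We borrow three ideas from this area: Schwartz's double layer, the Beurling–Pollard cutoff [15], and the Agmon–Hörmander relation between codimension and energy growth [16].

In behavioral system theory, the corresponding problem is to find the Nullstellensatz of a signal space. It has been studied for unrestricted signals [17] (see also [20]), for classical distribution spaces [18] and for periodic signals [19]. We know of no such theorem for bounded or finite-power solutions of general systems. Unlike the results for smooth hypersurfaces, it has to cover matrix equations whose characteristic sets are singular and nested. To yield filters, it also has to be quantitative.

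The main contributions are the following.

1. In every space dimension $d$, one index $\kappa\in\{0,1,\dots,\infty\}$ is the exact threshold of energy growth at which a fault can be hidden. Finite-power faults are isolable if and only if $\kappa>d$.
2. For bounded faults and $d\le3$ we give necessary and sufficient conditions. The plane-wave test is exact for 2D and 3D models. For 4D models a curvature condition must be added.
3. These conditions use only finite dimensional subspace algorithms. When they hold, finite impulse response (FIR) filters with thresholds solve the problem, given bounds on the signals, even where exact decoupling cannot.
4. For $d\ge4$ we construct two plants with the same sets $\Sigma_j$, of which only one is isolable for bounded faults. We do not obtain an exact criterion for bounded faults in these dimensions.

Section II states the problem, and Section III introduces the sets $\Sigma_j$. Section IV proves the Nullstellensatz, which Section V applies to FDI. Section VI concludes. The Appendix treats $d\ge4$.

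**Notation.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A smooth matrix function $h(\theta)=\sum_\zeta h_\zeta e^{i\zeta\cdot\theta}$ acts on sequences of polynomial growth on $\mathbb Z^d$ by
$$(hw)(\xi)=\sum_\zeta h_\zeta\, w(\xi+\zeta).$$
A *polynomial matrix* has trigonometric polynomial entries. The ring of real-valued trigonometric polynomials is $\mathcal R$. Semialgebraic subsets of $\mathbb T^d$ are defined in the coordinates $(\cos\theta_l,\sin\theta_l)$, while curvature refers to the flat coordinates $\theta$. We set $\operatorname{codim}\emptyset=\infty$. Constants in $\lesssim$ are independent of the scale parameters and of the signals.

## II. Preliminary Results

### A. Discrete-Time nD Systems and Their Inf-D Representation

We consider
$$x(k+1)=Ax(k)+Bu(k)+L_1f_1(k)+L_2f_2(k),\qquad y(k)=Cx(k). \tag{1}$$
Here $x(k)=x(k,\cdot)$ is a sequence on $\mathbb Z^d$ with $n$ components, and $A,B,L_1,L_2,C$ are polynomial matrices with real Fourier coefficients. The vector $f_1$ is the fault to be isolated. The vector $f_2$ collects all other faults and disturbances.

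The FMII model, indexed by $t\in\mathbb Z^{d+1}$, is
$$x(t)=\sum_{l=0}^d\big(A_lx+B_lu+L_1^lf_1+L_2^lf_2\big)(t-e_l),\qquad y(t)=Cx(t).$$
It takes the form (1) with $k=t_0+\dots+t_d$, $\xi=-(t_1,\dots,t_d)$ and $A=A_0+\sum_{l\ge1}A_le^{i\theta_l}$. For $d=1$ this is the representation of [1].

### B. The FDI Problem

The signal space $X$ is either $\ell^\infty$ or one of the spaces $\mathcal B_\gamma$, $\gamma\ge0$, with norm
$$\|w\|_\gamma^2=\sup_{R\ge1}R^{-\gamma}\sum_{|\xi|\le R}|w(\xi)|^2 .$$
Thus $\mathcal B_0=\ell^2$, and $\mathcal B_d\supset\ell^\infty$ is the space of finite-power signals. **When $X=\ell^\infty$ we put $\gamma=d$.**

**Definition 1.** A *masking pair* in a shift-invariant space $X$ is a pair $(f_1,f_2)$ with $f_1(k),f_2(k)\in X$ for all $k\ge0$ and $f_1\not\equiv0$, which produces $y\equiv0$ from $x(0)=0$ and $u=0$. The fault $f_1$ is *isolable on $X$* if there is no masking pair in $X$.

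A masking pair produces the same data as the healthy plant. Isolability is therefore necessary for the success of any detector, linear or not. We allow complex signals. This changes nothing for $\ell^\infty$ and $\mathcal B_\gamma$, since one can take real and imaginary parts.

### C. Tools from Real Geometry and Fourier Analysis

We use the following standard facts. For (F1) and (F2) see [21], for (F3) see [22], and for (F4) see [23, Ch. VIII].

- **(F1)** Projections of semialgebraic sets are semialgebraic. A semialgebraic set $S$ is a finite union of connected analytic semialgebraic manifolds. Its dimension equals that of its Zariski closure, and equals the Krull dimension of $\mathcal R$ modulo the ideal of $S$. A semialgebraic family of nonempty sets, indexed by such a manifold, has a selection that is analytic on a nonempty open subset.
- **(F2)** If $\rho\in\mathcal R$ has zero set $Z\ne\emptyset$, then $|\rho|\gtrsim\operatorname{dist}(\cdot,Z)^K$ for some $K$.
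- **(F3)** The $\varepsilon$-neighborhood of a semialgebraic set of codimension $c$ in $\mathbb T^d$ has measure $O(\varepsilon^c)$.
- **(F4)** A smooth compactly supported density on a surface in $\mathbb R^3$ with nonvanishing Gaussian curvature has Fourier transform $O((1+|\xi|)^{-1})$. Also, if $g$ is smooth and real and $g''\ne0$ on an interval containing the support of $b\in C_c^\infty(\mathbb R)$, then $\int b(s)e^{i(\xi s+\zeta g(s))}ds=O((1+|\zeta|)^{-1/2})$, uniformly in $\xi$.

## III. Invariant Subspaces and Exceptional Frequencies

### A. The Finite Dimensional Test

Suppose first that (1) is a complex 1D system of order $N$. With $L=[L_1\ L_2]$, the usual algorithms are
$$\begin{aligned}\mathscr W^0&=0,&\mathscr W^{l+1}&=\operatorname{im}L_2+A(\mathscr W^l\cap\ker C),\\ \mathscr V^0&=\ker C,&\mathscr V^{l+1}&=\ker C\cap A^{-1}(\mathscr V^l+\operatorname{im}L).\end{aligned}\tag{2}$$
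Their limits are $\mathscr W^*=\mathscr W^N$ and $\mathscr V^*=\mathscr V^N$.

The subspace $\mathscr W^l$ consists of the states $x(l)$ reachable from $x(0)=0$ with $f_1=0$ and $y(0)=\dots=y(l-1)=0$. The subspace $\mathscr V^l$ consists of the initial states for which some faults give $y(0)=\dots=y(l)=0$. We need the following form of the classical test,
$$L_1^{-1}(\mathscr W^*+\mathscr V^*)=0. \tag{3}$$

**Lemma 1.** *Let $u=0$.*

*(a) If (3) fails, there is a masking pair whose faults and state vanish for $k\ge2N$.*

*(b) If (3) holds, every trajectory with $y(k)=0$ for $-N\le k\le N+1$ and $f_1(k)=0$ for $-N\le k<0$ has $f_1(0)=0$, whatever $x(-N)$ is. In particular, there is no masking pair.*

**Proof.** (a) Write $L_1a=a'+a''$ with $a\ne0$, $a'\in\mathscr W^*$ and $a''\in\mathscr V^*$. Use $f_2$ to reach $-a'$ at time $N$ with zero output before that time. Adding $f_1(N-1)=a$ gives $x(N)=a''$. From time $N$ on, generate the faults by a feedback $F$ for which $\mathscr V^*$ is $(A+LF)$-invariant. This is a masking pair.

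Extend it by zero to negative times and apply $\det(I-z(A+LF))$, where $z$ is the time delay. The first nonzero value of $f_1$ is unchanged. By the Cayley–Hamilton theorem, the new trajectory vanishes for $k\ge2N$.

(b) Run the second algorithm in (2) with $L_2$ in place of $L$. Its limit contains $x(-N)$. Hence some trajectory starting at $x(-N)$ has $f_1\equiv0$ and $y\equiv0$. Subtracting it, we may assume $x(-N)=0$. Then $x(1)-L_1f_1(0)\in\mathscr W^*$ and $x(1)\in\mathscr V^*$, so (3) gives $f_1(0)=0$. ∎

### B. Exceptional Frequencies

For $\theta\in\mathbb T^d$ let
$$\mathcal P_j(\theta)=\{p(\xi)e^{i\theta\cdot\xi}:\ p\text{ a polynomial of degree}\le j\}.$$
This space is shift invariant. Restricting (1) to it gives a 1D system of order $n_j=n\binom{d+j}{d}$. In the monomial basis, the matrices of this system are polynomial matrices in $\theta$. For $j=0$ they are simply $A(\theta),L_1(\theta),L_2(\theta),C(\theta)$.

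**Definition 2.** The *exceptional set* $\Sigma_j$ consists of the frequencies $\theta$ at which this 1D system violates (3). The *isolability index* is
$$\kappa=\min_{j\ge0}\,(2j+\operatorname{codim}\Sigma_j).$$

For polynomial matrices $P$ and $v$ with the same number of columns, define similarly
$$\Sigma_j(P,v)=\{\theta:\ \text{some } w \text{ with entries in }\mathcal P_j(\theta)\text{ has } Pw=0,\ vw\ne0\}.$$
This set is semialgebraic by (F1).

Now let $w$ list the faults at times $0\le k<2n_j$, with $x(0)=0$ and $u=0$. Let $P_jw$ list $y(1),\dots,y(2n_j)$ and $x(2n_j)$, and let $v_jw$ list the values of $f_1$. Lemma 1 gives
$$\Sigma_j=\Sigma_j(P_j,v_j), \tag{4}$$
so $\Sigma_j$ is semialgebraic too.

A *curved surface* is a nonempty analytic semialgebraic surface in $\mathbb T^3$ with nowhere vanishing Gaussian curvature. Put $j_\gamma=\max\{0,\lfloor(\gamma-1)/2\rfloor\}$.

**Definition 3.** Semialgebraic sets $S_0,S_1,\dots$ satisfy *condition* $(H_X)$ if:

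- for $X=\mathcal B_\gamma$: $\ 2j+\operatorname{codim}S_j>\gamma$ for $0\le j\le j_\gamma$;
- for $X=\ell^\infty$ and $d\le2$: $\ S_0=\emptyset$;
- for $X=\ell^\infty$ and $d=3$: $\ S_0=\emptyset$, and $S_1$ contains no curved surface.

In each case the condition involves only $j\le j_\gamma$, and it passes to subsets.

## IV. A Nullstellensatz for Bounded and Finite-Power Solutions

This section decides when $Pw=0$ and $w\in X$ imply $vw=0$.

### A. Construction of Solutions

**Lemma 2.** *There is a solution of $Pw=0$ with $vw\ne0$*

*(a) in $\mathcal B_{2j+c}$, if $\Sigma_j(P,v)$ has codimension $c<\infty$;*

*(b) in $\ell^\infty$, if $\Sigma_0(P,v)\ne\emptyset$, or if $d=3$ and $\Sigma_1(P,v)$ contains a curved surface.*

**Proof.** (a) If $c=d$, a single solution in $\mathcal P_j(\theta)$ suffices. Otherwise, by (F1) and after permuting coordinates, $\Sigma_j(P,v)$ contains a small graph $\theta=(\theta',g(\theta'))$ of dimension $d-c$. On it we can choose solutions $w_\theta=p_\theta(\xi)e^{i\theta\cdot\xi}$ that depend smoothly on $\theta'$ and satisfy $vw_\theta\ne0$. Put
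$$w(\xi)=\int\chi(\theta')w_\theta(\xi)\,d\theta'=\sum_{|\beta|\le j}\xi^\beta\int\chi(\theta')\,p_{\theta,\beta}\,e^{i\theta'\cdot\xi'+ig(\theta')\cdot\xi''}d\theta'. \tag{5}$$
Then $Pw=0$. By continuity, $vw\ne0$ when $\chi\ge0$ is a smooth bump with small enough support.

For each fixed $\xi''\in\mathbb Z^c$, Parseval's identity bounds the $\ell^2$ norm in $\xi'$ of each integral by a constant. Hence $\sum_{|\xi|\le R}|w(\xi)|^2\lesssim R^{2j+c}$.

(b) In the first case take a plane wave. In the second case use (5) on the curved surface, with $j=1$. By (F4), the decay of the integrals compensates for the factors $\xi^\beta$. ∎

### B. Estimable Rows

For smooth $h$ set
$$|h|_s=\sum_\zeta(1+|\zeta|)^s|h_\zeta|,\qquad \|h\|_*=\sup_{\|w\|_X\le1}|(hw)(0)|.$$
A shift by $\zeta$ has norm at most $(1+|\zeta|)^{\gamma/2}$ on $X$. Therefore $\|h\|_*\le|h|_{\gamma/2}$ and $\|ha\|_*\le\|h\|_*|a|_{\gamma/2}$.

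A family $h_\varepsilon$, defined for small $\varepsilon>0$, is *moderate* if $|h_\varepsilon|_{\gamma/2+1}\lesssim\varepsilon^{-K}$ for some $K$. This holds whenever each derivative of $h_\varepsilon$ is bounded by a power of $1/\varepsilon$.

**Definition 4.** A row $v$ is *estimable* if there is a moderate family $Q_\varepsilon$ with $\|v-Q_\varepsilon P\|_*\lesssim\varepsilon$.

Any positive power of $\varepsilon$ on the right gives the same notion. Deleting the Fourier coefficients of $Q_\varepsilon$ with $|\zeta|>\varepsilon^{-K-1}$ adds an error $O(\varepsilon)$. We may thus take $Q_\varepsilon$ to be a polynomial row whose degree is at most a power of $1/\varepsilon$.

We shall use the following rule. Suppose that $v'$ is estimable and
$$v''=a_\varepsilon v'+Q_\varepsilon P+E_\varepsilon,\qquad \|E_\varepsilon\|_*\lesssim\varepsilon^\alpha,\quad\alpha>0, \tag{6}$$
where the scalars $a_\varepsilon$ and the rows $Q_\varepsilon$ are moderate. Then $v''$ is estimable. Indeed, if $|a_\varepsilon|_{\gamma/2+1}\lesssim\varepsilon^{-K}$, it suffices to approximate $v'$ with accuracy $\varepsilon^{K+1}$.

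To bound errors, fix an integer $\tau$ with $2\tau>\gamma$ and put
$$N_\varepsilon(h)^2=\sum_\zeta(1+\varepsilon|\zeta|)^{2\tau}|h_\zeta|^2\lesssim\sum_{|\beta|\le\tau}\varepsilon^{2|\beta|}\|\partial^\beta h\|_{L^2}^2 .$$
Summation over dyadic shells gives $\sum_\zeta(1+\varepsilon|\zeta|)^{-2\tau}|w(\zeta)|^2\lesssim\varepsilon^{-\gamma}\|w\|_X^2$. By the Cauchy–Schwarz inequality,
$$\|h\|_*\lesssim\varepsilon^{-\gamma/2}N_\varepsilon(h). \tag{7}$$

Now fix a polynomial row $v$ and consider the ideal
$$\mathcal I=\{a\in\mathcal R:\ av\text{ is estimable}\}.$$
Let $\rho\in\mathcal I$ be the sum of the squares of finitely many generators, and let $Z$ be its zero set. Every element of $\mathcal I$ vanishes on $Z$. If $Z=\emptyset$, then $v=\rho^{-1}(\rho v)$ is estimable.

In Lemmas 3–5 we assume $Z\neq\emptyset$ and write $c=\operatorname{codim}Z$. A function *vanishes to order $\ell$* at a point if its derivatives of order less than $\ell$ vanish there.

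**Lemma 3.** *Let $c\ge1$, let $\ell\geq0$ be an integer with $2\ell+c>\gamma$, and let $b\in\mathcal R$. Suppose that for each $\theta\in Z$ there is a row $Q_\theta$ of Taylor polynomials at $\theta$, of degree less than $\ell$, such that $bv-Q_\theta P$ vanishes to order $\ell$ at $\theta$. If the coefficients of $Q_\theta$ are bounded uniformly in $\theta$, then $b\in\mathcal I$.*

**Proof.** Take a partition of unity $(\chi_a)$ subordinate to cubes of side $O(\varepsilon)$, with bounded overlap and $|\partial^\beta\chi_a|\lesssim\varepsilon^{-|\beta|}$. Keep only the $\chi_a$ whose supports meet the $\varepsilon$-neighborhood of $Z$, and call their sum $\chi$. For each of them choose $\theta_a\in Z$ within distance $O(\varepsilon)$ of its support. Then
$$bv=\frac{b(1-\chi)}{\rho}\,\rho v+\Big(\sum_a\chi_aQ_{\theta_a}\Big)P+E_\varepsilon,\qquad E_\varepsilon=\sum_a\chi_a\,(bv-Q_{\theta_a}P).$$
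The coefficient of $P$ is moderate. So is the coefficient of $\rho v$, by (F2), because $\chi=1$ on the $\varepsilon$-neighborhood of $Z$.

Taylor's formula gives $|\partial^\beta E_\varepsilon|\lesssim\varepsilon^{\ell-|\beta|}$. By (F3), the support of $E_\varepsilon$ has measure $O(\varepsilon^c)$. Thus (7) yields $\|E_\varepsilon\|_*\lesssim\varepsilon^{(2\ell+c-\gamma)/2}$, and (6) applies. ∎

**Lemma 4.** *(a) If $c=0$, then $\Sigma_0(P,v)$ has codimension zero.*

*(b) If $c\ge1$ and the integer $\ell\ge0$ satisfies $2\ell+c>\gamma$, then $\ell\ge1$ and $Z\cap\Sigma_{\ell-1}(P,v)$ has codimension $c$.*

**Proof.** (b) If $\ell=0$, Lemma 3 gives $1\in\mathcal I$, which is impossible.

Let $\ell\ge1$ and suppose the intersection has codimension greater than $c$. By (F1), some $b_0\in\mathcal R$ vanishes on it but not on all of $Z$. Put $U=Z\cap\{b_0\ne0\}$.

For $w=\xi^\beta e^{i\theta\cdot\xi}$ we have $(hw)(0)=(-i\partial)^\beta h(\theta)$. Linear functionals on $\mathcal P_{\ell-1}(\theta)$ thus correspond to Taylor polynomials of degree less than $\ell$. For $\theta\in U$, the functional $w\mapsto(vw)(0)$ vanishes on the kernel of $P$ in this space, so it factors through $P$. In other words, some $Q$ makes $v-QP$ vanish to order $\ell$ at $\theta$.

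This requirement is a linear system for the Taylor coefficients of $Q$, whose entries are trigonometric polynomials in $\theta$. Let $m$ be a minor of the coefficient matrix, of the largest size among those not identically zero on $U$. Take $m=1$ if the matrix vanishes on $U$. Where $\theta\in U$ and $m(\theta)\ne0$, Cramer's rule gives a solution whose entries are fixed trigonometric polynomials divided by $m(\theta)$.

Put $b_1=b_0|m|^2$ and $b=b_1^\ell$. The Taylor coefficients of $b$ of order less than $\ell$ are $O(|b_1(\theta)|)$, hence $O(|m(\theta)|)$. Where $b_1(\theta)\ne0$, let $Q_\theta$ be the Taylor polynomial of $bQ$. At the other points of $Z$ take $Q_\theta=0$. These rows are uniformly bounded, so Lemma 3 gives $b\in\mathcal I$. But $b$ does not vanish on all of $Z$, a contradiction.

(a) Here $Z=\mathbb T^d$. Suppose $\Sigma_0(P,v)$ has positive codimension. The same use of Cramer's rule, with $\ell=1$, gives a polynomial row $Q$ with $|m|^2v=QP$ on a nonempty open set, and hence everywhere. Then $0\ne|m|^2\in\mathcal I$, a contradiction. ∎

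### C. Surfaces of Zero Curvature

For $d=3$ and $c=\ell=1$, the error in Lemma 3 is bounded but need not be small. The next lemma gains a positive power of $\varepsilon$ for bounded signals when the curvature vanishes.

**Lemma 5.** *Let $X=\ell^\infty$, $d=3$, $c=1$ and $\Sigma_0(P,v)=\emptyset$. Then $Z$ contains no connected analytic semialgebraic surface whose Gaussian curvature vanishes identically.*

**Proof.** Suppose that $S$ is such a surface.

*Step 1: algebraic preparation.* The ideal $\mathfrak p\subset\mathcal R$ of $S$ is prime and has height one. Its zero set is an irreducible component of $Z$, and $\mathcal I\subset\mathfrak p$.

The ideal $\mathfrak p$ is not closed under differentiation, since otherwise analyticity would force $\mathfrak p=0$. After permuting coordinates, choose $\phi\in\mathfrak p$ with $\partial_1\phi\notin\mathfrak p$. As $\mathcal R$ is regular, its localization at $\mathfrak p$ is a discrete valuation ring. The element $\phi$ generates the maximal ideal, because $a\phi\in\mathfrak p^2$ implies $a\,\partial_1\phi\in\mathfrak p$ and hence $a\in\mathfrak p$. So every element of $\mathfrak p$ becomes divisible by $\phi$ after multiplication by an element outside $\mathfrak p$.

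The Gauss map of $S$ has rank at most one. The semialgebraic cone $\{s\nabla\phi(\theta):s\in\mathbb R,\ \theta\in S\}$ therefore has dimension at most two. Some nonzero real homogeneous polynomial $D$, of degree $q\ge1$, vanishes on it. Thus $D(\nabla\phi)\in\mathfrak p$.

Since $\Sigma_0(P,v)=\emptyset$, Cramer's rule on $S$ gives $\mu=|m|^2\notin\mathfrak p$ and a polynomial row $Q$ such that $\mu v-QP$ vanishes on $S$. Multiplying finitely many elements outside $\mathfrak p$, we obtain $b\notin\mathfrak p$ such that:

- $\partial_1\phi$ divides $b$;
- $b$ vanishes on the other irreducible components of $Z$;
- $\phi$ divides $bD(\nabla\phi)$;
- $b(\mu v-QP)=\phi E$ for a polynomial row $E$.

The product $b\phi$ vanishes on $Z$. Lemma 3, with $\ell=2$ and $Q_\theta=0$, gives $(b\phi)^2\in\mathcal I$.

Choose $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Put $\chi_\varepsilon=\chi(\phi/\varepsilon)$ and $h=b\phi\chi_\varepsilon$. Then
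$$b^2\mu v=\frac{\mu(1-\chi_\varepsilon)}{\phi^2}\,(b\phi)^2v+\chi_\varepsilon b^2QP+hE .$$
It remains to show that $\sum_\zeta|h_\zeta|\lesssim\varepsilon^\alpha$ for some $\alpha>0$. Rule (6) then gives $b^2\mu\in\mathcal I\subset\mathfrak p$, a contradiction.

*Step 2: two $L^2$ bounds.* Take $\tau=2$. Write $h=\varepsilon b\,\psi(\phi/\varepsilon)$ with $\psi(s)=s\chi(s)$. Let $\mathcal T$ be the class of finite sums of terms $\varepsilon^la\,\psi_1(\phi/\varepsilon)$, where $l\ge0$, $a\in\mathcal R$ and $\psi_1\in C_c^\infty(\mathbb R)$. Each member of $\mathcal T$ is bounded uniformly in $\varepsilon$, and $\mathcal T$ is stable under $\varepsilon\partial$. By the chain rule,
$$(\varepsilon\partial)^\beta h\in\varepsilon b\,(\nabla\phi)^\beta\,\psi^{(|\beta|)}(\phi/\varepsilon)+\varepsilon^2\mathcal T. \tag{8}$$

On each line in the $\theta_1$ direction, $\phi$ has a bounded number of intervals of monotonicity. Therefore
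$$\int_{|\phi|\le2\varepsilon}b^2\lesssim\int_{|\phi|\le2\varepsilon}|\partial_1\phi|\lesssim\varepsilon.$$
Moreover, $\phi$ divides $bD(\nabla\phi)$, so (8) gives $D(\varepsilon\partial)h\in\varepsilon^2\mathcal T$. We conclude that
$$N_\varepsilon(h)\lesssim\varepsilon^{3/2},\qquad N_\varepsilon\big(D(\varepsilon\partial)h\big)\lesssim\varepsilon^2. \tag{9}$$

*Step 3: summation.* Let $\Omega=\{\zeta\in\mathbb Z^3:|D(\varepsilon\zeta)|<\varepsilon^{1/4}\}$. By the Cauchy–Schwarz inequality and the second bound in (9),
$$\sum_{\zeta\notin\Omega}|h_\zeta|\lesssim\varepsilon^{-1/4}\,\varepsilon^2\,\varepsilon^{-3/2}=\varepsilon^{1/4}.$$

Choose $\omega\in\mathbb Z^3$ with $D(\omega)\ne0$. For each $\zeta$ we can factor
$$D(\varepsilon(\zeta+s\omega))=D(\omega)\,\varepsilon^q\prod_{l=1}^q(s-s_l).$$
Each coset of $\mathbb Z\omega$ thus contains $O(\varepsilon^{-1+1/(4q)})$ points of $\Omega$. Only $O(R^2)$ cosets meet the ball of radius $R\ge1$. Hence $\sum_{\zeta\in\Omega}(1+\varepsilon|\zeta|)^{-4}\lesssim\varepsilon^{-3+1/(4q)}$. The first bound in (9) now gives $\sum_{\zeta\in\Omega}|h_\zeta|\lesssim\varepsilon^{1/(8q)}$. ∎

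### D. The Nullstellensatz

**Theorem 1.** *Let $X=\mathcal B_\gamma$ with any $d$, or $X=\ell^\infty$ with $d\le3$. For polynomial matrices $P$ and $v$, the following are equivalent.*

*(i) Every $w\in X$ with $Pw=0$ satisfies $vw=0$.*

*(ii) The sets $\Sigma_j(P,v)$ satisfy $(H_X)$.*

*(iii) Every row of $v$ is estimable.*

**Proof.** Lemma 2 gives (i)⇒(ii). For (iii)⇒(i), note that $Pw=0$ implies $|(vw)(0)|\lesssim\varepsilon\|w\|_X$ for all small $\varepsilon$, and apply this to every shift of $w$.

For (ii)⇒(iii) we may assume that $v$ is a row. Suppose $Z\ne\emptyset$. Lemma 4(a) gives $c\ge1$.

First let $X=\mathcal B_\gamma$, or let $X=\ell^\infty$ with $d\le2$. In the latter case $(H_X)$ coincides with $(H_{\mathcal B_d})$. Take the least $\ell\ge0$ with $2\ell+c>\gamma$. By Lemma 4(b), the integer $j=\ell-1$ is nonnegative and
$$2j+\operatorname{codim}\Sigma_j(P,v)\le2j+c\le\gamma.$$
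Since $c\ge1$, also $j\le j_\gamma$. This contradicts (ii).

Now let $X=\ell^\infty$ and $d=3$. If $c\ge2$, Lemma 4(b) with $\ell=1$ gives $\Sigma_0(P,v)\ne\emptyset$, which is excluded. If $c=1$, Lemma 4(b) with $\ell=2$ shows that $Z\cap\Sigma_1(P,v)$ contains a connected analytic semialgebraic surface. By (ii) its curvature vanishes identically, which contradicts Lemma 5.

Thus $Z=\emptyset$, and $v$ is estimable. ∎

**Remark 1.** For $X=\ell^\infty$, optimizing over $\varepsilon$ shows that (i) is also equivalent to the inequality $\|vw\|_\infty\lesssim\|Pw\|_\infty^\alpha\|w\|_\infty^{1-\alpha}$ for some $\alpha\in(0,1]$.

## V. Necessary and Sufficient Conditions for Solvability of the FDI Problem

### A. Main Results

Put $\nu=n_{j_\gamma}$. For bounded faults this is $\nu=n$ when $d\le2$, and $\nu=4n$ when $d=3$. Let $\tilde y$ denote the measured output, which may contain noise.

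**Theorem 2.** *Consider the system (1).*

*(a) For any $d$ and any $\gamma\ge0$, the fault $f_1$ is isolable on $\mathcal B_\gamma$ if and only if $\gamma<\kappa$. It suffices to check $2j+\operatorname{codim}\Sigma_j>\gamma$ for $j\le j_\gamma$.*

*(b) For $d\le2$, it is isolable on $\ell^\infty$ if and only if $\Sigma_0=\emptyset$.*

*(c) For $d=3$, it is isolable on $\ell^\infty$ if and only if $\Sigma_0=\emptyset$ and $\Sigma_1$ contains no curved surface.*

*In each case, if the condition fails, there is a masking pair of finite duration. If it holds, there is a constant $K$ such that for every $\delta\in(0,1]$ there is a real FIR filter*
$$r(k)=\sum_{l=-\nu}^{\nu+1}\big(G_l\,\tilde y(k+l)+H_l\,u(k+l)\big), \tag{10}$$
*of spatial radius at most $K\delta^{-K}$, with the following property. Every real trajectory on $[k-\nu,k+\nu+1]$ with $f_1=0$ on $[k-\nu,k-1]$ satisfies*
$$|r(k,0)-f_1(k,0)|\le\delta M+K\delta^{-K}\lambda. \tag{11}$$
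*Here $M$ bounds the $X$-norms of $x(k-\nu)$ and of the faults in this time window, and $\lambda$ bounds the $X$-norms of $\tilde y-y$ there.*

**Proof.** Suppose the stated condition fails. By (4) and Lemma 2, for some $j$ there is $w\in X$ with $P_jw=0$ and $v_jw\ne0$. Extended by zero in time, it is a masking pair of finite duration.

Conversely, suppose only that the sets $\Sigma_j$ satisfy $(H_X)$. By time invariance take $k=0$. The contribution of $u$ within the window is a known polynomial expression, which we subtract through the $H_l$. Let
$$w=\big(x(-\nu),\ f_2(-\nu),\dots,f_2(\nu),\ f_1(0),\dots,f_1(\nu)\big),$$
and define polynomial matrices by $Pw=(y(-\nu),\dots,y(\nu+1))$ and $vw=f_1(0)$.

For $j\le j_\gamma$ we have $n_j\le\nu$. Lemma 1(b) therefore gives $\Sigma_j(P,v)\subset\Sigma_j$. By Theorem 1, every row of $v$ is estimable. Apply the truncated rows $Q_\varepsilon$ to the measured outputs, with $\varepsilon$ a small multiple of $\delta$, and take real parts. The error is at most
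$$\|v-Q_\varepsilon P\|_*\,\|w\|_X+O\big(|Q_\varepsilon|_{\gamma/2}\,\lambda\big),$$
which gives (11).

Finally, suppose there were a real masking pair. Extend it by zero to negative times, and let $k$ be the first time with $f_1(k)\ne0$. Apply (11) to all its spatial shifts, with $\lambda=0$ and $\delta\to0$. This gives $f_1(k)=0$, a contradiction. ∎

**Corollary 1.** *Suppose that the condition in Theorem 2(b) or (c) holds, or that $d$ is arbitrary and $\kappa>d$. Let $M$ and $\lambda$ be known sup-norm bounds as in (11), with $0<\lambda\le M$. Then some filter (10) and a threshold*
$$th=K'M^{1-\alpha}\lambda^\alpha,$$
*where $K'$ and $\alpha>0$ depend only on the plant, have the following two properties.*

*(i) If $f_1=0$ on $[k-\nu,k]$, then $|r(k,\xi)|\le th$ at every site.*

*(ii) If $f_1$ starts at time $k$, then $|r(k,\xi)|>th$ wherever $|f_1(k,\xi)|>2\,th$, and $|r(k,\xi)|\le th$ wherever $f_1(k,\xi)=0$.*

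*Without noise, the threshold can be made arbitrarily small.*

**Proof.** The sup norm is shift invariant and dominates the $\mathcal B_d$ norm up to a constant. So (11) holds at every site, after adjusting $K$. Take $\alpha=1/(K+1)$ and $\delta=(\lambda/M)^\alpha$. If there is no noise, let $\delta\to0$. ∎

The filter therefore locates the fault as well as detecting it. It does not use the value of the initial state, and the plant need not be stable or observable.

**Remark 2.** For rational data and rational $\gamma$, the conditions of Theorem 2 are decidable by quantifier elimination. In case (c), if $\Sigma_0=\emptyset$, part (a) with $\gamma=2$ gives $\dim\Sigma_1\le2$. The curvature then has to be tested only on finitely many two-dimensional strata, on which it is a semialgebraic function.

Table I collects the steps for bounded faults.

**Table I. Deciding isolability of bounded faults for $d\le3$.**

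| Step | Action |
|---|---|
| 1 | Run (2) for $n$ steps on $A(\theta),L_1(\theta),L_2(\theta),C(\theta)$. If (3) fails at some $\theta$, the fault is not isolable. |
| 2 | If $d=3$, run (2) for $4n$ steps on the restriction to $\mathcal P_1(\theta)$. If (3) fails on a curved surface, the fault is not isolable. |
| 3 | Otherwise the fault is isolable, and Corollary 1 applies. |

### B. Comparison with Exactly Decoupled Filters

The designs in [1], [7]–[9] remove $f_2$ from the residual exactly. Call a filter *exactly decoupled* if it is a system of the form (1), driven by $(u,y)$ and possibly with a polynomial feedthrough, whose output from rest does not depend on $f_2$.

**Corollary 2.** *If $\kappa<\infty$, every exactly decoupled filter gives an identically zero residual for some bounded fault $f_1\not\equiv0$.*

**Proof.** Take a masking pair of finite duration in some $\mathcal P_j(\theta^0)$. The operators $e^{i\theta_l}-e^{i\theta_l^0}$ lower the degree of the amplitude. Apply to the pair a longest product of these operators that leaves $f_1\not\equiv0$. Each $f_1(k)$ is then a plane wave, so $f_1$ is bounded.

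The residual of this pair is zero because $y\equiv0$. Each residual value depends on finitely many fault values, so decoupling holds for unbounded $f_2$ as well. Hence $f_1$ alone gives a zero residual. ∎

By Theorem 2, isolation of bounded faults is possible as soon as $\kappa>d$. Exact decoupling is thus strictly more restrictive, as the first example below shows.

### C. Illustrative Examples

Any pair $(P,v)$ with real Fourier coefficients defines an FMII plant whose outputs are, up to a common delay and shift,
$$y_1=f_1-vf_2,\qquad y_2=Pf_2. \tag{12}$$
Its states are delayed and shifted copies of the faults. For this plant $\Sigma_j=\Sigma_j(P,v)$, and isolability is statement (i) of Theorem 1.

Take $P=\phi^2$ and $v=\phi$, where $\nabla\phi\ne0$ on $\{\phi=0\}$. For affine $p$,
$$\phi\,\big(p\,e^{i\theta\cdot\xi}\big)=\big(\phi(\theta)\,p-i\nabla\phi(\theta)\cdot\nabla p\big)e^{i\theta\cdot\xi}. \tag{13}$$
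Also, $\phi$ is invertible on $\mathcal P_j(\theta)$ when $\phi(\theta)\ne0$. Hence $\Sigma_0=\emptyset$ and $\Sigma_j=\{\phi=0\}$ for $j\ge1$. In all three cases below, $\kappa=3$.

1. **A 2D plant.** Let $d=1$ and $\phi=1-e^{i\theta}$. Every exactly decoupled filter misses a spatially constant fault. Nevertheless, put $a_R=R^{-1}\sum_{l=0}^{R-1}e^{il\theta}$. Then $(1-a_R)/\phi$ is a trigonometric polynomial, and
$$y_1+\frac{1-a_R}{\phi}\,y_2=f_1-\frac{1-e^{iR\theta}}{R}\,f_2 .$$
This estimates $f_1$ with error at most $2M/R$. The exponent $\alpha$ in Corollary 1 cannot equal one here. Indeed, $f_2=Me^{i\theta\xi}$ with $|\phi(\theta)|^2=\lambda/M$ hides a fault of size $\sqrt{M\lambda}$ within noise of size $\lambda$.

2. **A 4D plant with a curved exceptional surface.** Let $d=3$ and $\phi=\cos\theta_1+\cos\theta_2+\cos\theta_3-5/2$. On $\{\phi=0\}$ every cosine is at least $1/2$. The Hessian of $\phi$ is therefore definite there, and the surface is curved. The plant passes the geometric test at every frequency, yet it has a bounded masking pair. This is Schwartz's phenomenon [11].

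3. **A 4D plant with a flat exceptional surface.** Let $d=3$ and $\phi=\cos\theta_1+\cos\theta_2-3/2$. Now $\Sigma_1$ is a cylinder. The fault is isolable on $\ell^\infty$, but not on the finite-power space $\mathcal B_3$.

## VI. Conclusions

We have given exact conditions for isolating faults of prescribed energy growth in every dimension, and bounded faults in one, two and three space dimensions. The conditions come from the 1D geometric algorithms, applied to plane waves with polynomial amplitudes. When they fail, no detector can succeed. When they hold, FIR filters with thresholds detect and locate the fault at its onset, given bounds on the signals. Two questions remain open: the best exponents in (11), and an exact criterion for bounded faults when $d\ge4$.

## Appendix: Four or More Space Dimensions

For $d\ge4$, isolability on $\ell^\infty$ follows from $\kappa>d$ and requires $\Sigma_0=\emptyset$. No condition on the exceptional sets alone can close this gap.

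**Theorem 3.** *For every $d\ge4$ there are two FMII plants with the same sets $\Sigma_j$, $j\ge0$, of which exactly one is isolable on $\ell^\infty$.*

**Proof.** It suffices to treat $d=4$, since further variables can be added without entering the equations. Write $\theta=(s_1,t_1,s_2,t_2)$, with dual lattice variables $(\xi_1,\zeta_1,\xi_2,\zeta_2)$. Let
$$\phi(s,t)=\cos s+\cos t-\tfrac32,\qquad \Gamma=\{\phi=0\},\qquad \phi_l=\phi(s_l,t_l).$$
Consider the plants (12) given by
$$\text{I:}\quad v=\phi_1,\quad P=\begin{bmatrix}\phi_1^2\\ \phi_2^2\end{bmatrix};\qquad\qquad \text{II:}\quad v=[\phi_1\ \ \phi_2],\quad P=\begin{bmatrix}\phi_1v\\ \phi_2v\end{bmatrix}.$$
Off $\Gamma\times\Gamma$, one of the $\phi_l$ is invertible on $\mathcal P_j(\theta)$. On $\Gamma\times\Gamma$ we use (13). For both plants this gives $\Sigma_0=\emptyset$ and $\Sigma_j=\Gamma\times\Gamma$ for $j\ge1$.

Plant I is isolable on $\ell^\infty$. Indeed, Theorem 1 with $d=2$, applied for each fixed $(\xi_2,\zeta_2)$, shows that bounded solutions of $\phi_1^2w=0$ satisfy $\phi_1w=0$.

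For plant II, write $\Gamma$ near $(0,\pi/3)$ as $t=g(s)$ with $g''\ne0$. Extend $g$ to a smooth real periodic function. Let $b\ge0$ be a smooth bump supported near $0$. For $F:\mathbb Z^2\to\mathbb R$ define
$$T[F](\xi,\zeta)=F(\zeta_1,\zeta_2)\prod_{l=1}^2\int b(s)\,e^{i(\xi_ls+\zeta_lg(s))}\,ds .$$
By (F4), $T[F]$ is bounded whenever $|F|\le1+\min(|\zeta_1|,|\zeta_2|)$. The symbol $\psi_l=e^{i(t_l-g(s_l))}-1$ satisfies $\psi_lT[F]=T[\Delta_lF]$, where $\Delta_l$ is the forward difference in $\zeta_l$.

Define $F_1$ and $F_2$ by requiring $F_l=0$ when $\zeta_l=0$, and
$$\Delta_1F_1=\mathbf 1_{\{|\zeta_1|\le|\zeta_2|\}},\qquad \Delta_2F_2=\mathbf 1_{\{|\zeta_2|<|\zeta_1|\}}.$$
Both satisfy the bound above, and
$$\psi_1T[F_1]+\psi_2T[F_2]=T[1].$$

The functions $\psi_l$ and $\phi_l$ both vanish simply on the arc $t_l=g(s_l)$ near $s_l=0$. Choose a smooth cutoff $a_l(s_l,t_l)$ that equals one near the part of this arc over $\operatorname{supp}b$, and for which $c_l=a_l\psi_l/\phi_l$ is smooth. Smooth symbols preserve $\ell^\infty$, so
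$$w=\big(c_1a_2\,T[F_1],\ \ a_1c_2\,T[F_2]\big)^{\mathrm T}$$
is bounded.

The sequence $T[1]$ is a nonzero superposition of plane waves with frequencies in the product of the two arcs. Hence $vw=a_1a_2T[1]=T[1]\ne0$, and $\phi_1T[1]=\phi_2T[1]=0$. Thus $Pw=0$, and plant II is not isolable on $\ell^\infty$. ∎
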